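\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Kc}{\mathsf K_{\mathsf c}}
\newcommand{\Lsf}{\mathsf L}
\newcommand{\Rsf}{\mathsf R}
\newcommand{\Tsf}{\mathsf T}
\newcommand{\Usf}{\mathsf U}
\newcommand{\Vsf}{\mathsf V}
\newcommand{\qsf}{\mathsf q}
\newcommand{\ssf}{\mathsf s}
\newcommand{\Rcut}{\mathsf R_{\mathrm{cut}}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Wc}{\mathcal W}
\newcommand{\bF}{\mathbf F}
\newcommand{\bW}{\mathbf W}
\newcommand{\bD}{\mathbf D}
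\newcommand{\bE}{\mathbf E}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Hierarchical Secure Distributed Linearly Separable Computation Can Require Polynomially More Than the Cut-Set Bound, Even with Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies information theoretic converse bounds for computing $\Kc$ uniformly random linear combinations of $\Ksf$ inputs over a network of users, relays and a server, under a data assignment given in advance. We show that the cut-set bound can underestimate the optimal rates by a polynomial factor, even when nonlinear codes and arbitrarily long inputs are allowed.
First, we construct assignments that store each dataset in two clusters and on which the relay, user and key rates of every secure scheme with error probability at most $1/200$ exceed the cut-set values by a factor $\Ksf^{c}$, over every finite field. Here $c>0$ is a small absolute constant. For large fields, fixed cluster size and limited collusion, these lower bounds are tight within a constant factor.
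Second, for each fixed field characteristic, we construct networks without dropouts in which the cut-set bound allows user rate $1$ at the minimum relay rate, whereas the optimal user rate at that relay rate is $\sqrt{\Kc}$ up to a logarithmic factor.
The two results follow from two new converse bounds. One runs a code many times on overlapping inputs. The other shows that, when clusters have enough private data, relays operating at the minimum rate force the decoder to be additive on a large set of inputs.
\end{abstract}

\begin{IEEEkeywords}
Distributed linearly separable computation, hierarchical network, arbitrary data assignment, cut-set bound, nonlinear codes
\end{IEEEkeywords}

\section{Introduction}
Storing a dataset at several users can reduce the communication needed to compute on it. Gradient coding uses this redundancy to recover one sum of local results in the presence of stragglers~\cite{tandon}. Distributed linearly separable computation asks for $\Kc$ linear combinations of the $\Ksf$ local results, with uniformly random coefficients~\cite{wan}.

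Often the placement of the data is not under the control of the code designer. For $\Kc=1$ and a star network, the optimal cost under any given assignment depends only on the least replicated dataset~\cite{jahani}. For $\Kc>1$, converse and achievable bounds were derived in~\cite{zhang} from the zero pattern of the assignment matrix, and they meet for some assignments. Zhang, Sun, Wan and Zhang~\cite{source} combined this problem with hierarchical secure aggregation~\cite{hsa}, in which users reach the server through untrusted relays. They gave converse and achievable bounds for $\Kc=1$, and a linear scheme for $\Kc>1$ without dropouts. The capacity region for $\Kc>1$ was left open.

The converse of~\cite{zhang} is a cut-set bound: the links leaving the holders of $j$ datasets must carry $\min\{j,\Kc\}$ symbols per input symbol. The natural way to close the problem is therefore to find better schemes that approach the cut-set bound for every assignment, at least within a constant factor. This paper asks whether such schemes exist.

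Related work on network function computation points in both directions. Cut-set bounds are known to be loose for particular target functions~\cite{afkz,guang}, and there are particular linear functions for which the cut condition does not guarantee a linear solution~\cite{af}. The linear capacity of three-layer networks is characterized in~\cite{xuge} as an optimization over subspaces. On the other hand, Sun~\cite{sun} showed that an obstruction for linear codes can disappear when the coefficients are generic. In his three-user instance, codes that are linear over $\FF_\qsf$ always miss the cut-set bound, and so do all codes when the task coefficient lies in the prime subfield. Yet for every other coefficient, codes that are linear only over the prime subfield achieve it. Generic symmetric instances are studied in~\cite{sun2}.

Hence neither a special task nor a converse for linear codes settles the question. As summarized in Table~\ref{tab}, we answer it for random tasks and unrestricted codes. To our knowledge, no unbounded gap was previously known in this setting.

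\begin{table}[ht]
\centering
\caption{Comparison with related works.}
\label{tab}
\begin{tabular}{llll}
\hline
\textbf{Work} & \textbf{Task} & \textbf{Codes} & \textbf{Relation to the cut-set bound}\\
\hline
\cite{jahani} & Sum & Linear & Tight in star networks\\
\cite{zhang} & Random, $\Kc\ge1$ & Linear & Tight for some assignments\\
\cite{source} & Random, $\Kc>1$ & Linear & Achievable bound only\\
\cite{sun} & Three-user instance & All & Gap at most $4/3$\\
Theorem~\ref{thm:gap} & Random, $\Kc>1$ & All & Gap $\Ksf^{c}$ for some assignments, every field\\
Theorem~\ref{thm:sqrt} & Random, $\Kc>1$ & All & Gap $\Kc^{1/2-o(1)}$ for some assignments,\\
 & & & at the minimum relay rate, in fixed characteristic\\
\hline
\end{tabular}
\end{table}

\paragraph*{Main Contributions}
We use the model of~\cite{source} and remove its restriction to linear schemes.
\begin{itemize}
\item {\bf A polynomial gap for all codes.} We prove a replication converse that holds for every data assignment. We then construct assignments on which it exceeds the cut-set bound by a factor $\Ksf^{c}$, with $c=10^{-7}$, in both layers and in the key rate. The bound holds for every field, every input length and every error probability up to $1/200$. If the field is large, the cluster size is fixed, and the number of colluding users per cluster is at most half the number of survivors, then masked forwarding is optimal on these assignments within a constant factor.
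\item {\bf The exact exponent at the minimum relay rate.} Suppose that there are no dropouts, that every cluster has many private datasets and one user with shared datasets, and that any two clusters share at most one dataset. We show that a tensor rank bound, which one would expect to apply only to linear codes, then applies to all codes at the minimum relay rate. For each fixed characteristic, it gives networks whose optimal user rate at that relay rate is $\sqrt{\Kc}$ up to a logarithmic factor, against a cut-set value of $1$.
\end{itemize}
We do not characterize the capacity region for every assignment. Our results show that such a characterization, even within polylogarithmic factors, cannot be the cut-set region.

Several ingredients come from other areas. Replicating the nodes of a network to obtain a converse was used for interference networks in~\cite{yuan}, and underlies the inflation technique of causal inference~\cite{wolfe}. Our first construction uses the contrast between small-set expansion and low-degree functions on a cube that was exploited in~\cite{kv}, with a Fourier analysis of random partitions in the spirit of~\cite{gkkrw}. The second uses a rank argument in the style of~\cite{razborov} and the restriction of polynomials to lines~\cite{dvir}. Its matching scheme is a transpose of coded caching~\cite{man,slfr}. Securing a linear scheme by keys that cancel at the decoder follows~\cite{secure}.

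\paragraph*{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:gap} and~\ref{sec:sqrt} contain the two constructions, and Section~\ref{sec:concl} concludes. The two general converse bounds and the security of the schemes are proved in the appendices.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, and $\otimes$ for the Kronecker product. Entropies are in $\qsf$-ary units, except for the binary entropy function $h_2$, which is in bits. The density of a subset of a finite set is the fraction of the set that it contains. A matrix with $\Kc$ rows is called MDS if any $\Kc$ of its columns are linearly independent.

\section{System Model}\label{sec:model}
There are $\Ksf$ datasets. Dataset $k$ yields an input $W_k\in\FF_\qsf^{\Lsf}$, and the inputs are independent and uniform. Each input is split into $p$ equal pieces and is viewed as a $p\times(\Lsf/p)$ matrix. The server wants
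\begin{equation}
\bF\bW=\sum_{k\in[\Ksf]}\bF_kW_k,
\end{equation}
where $\bF=[\bF_1,\ldots,\bF_\Ksf]$ is a uniformly random $p\Kc\times p\Ksf$ matrix, independent of the inputs and known to all parties, and $\Kc\le\Ksf$. The case $p=1$ is the task of~\cite{wan}.

The server is connected to $\Usf$ relays, and relay $u$ is connected to its own cluster of $\Vsf_u$ users. User $(u,v)$ holds the datasets with indices in $\Dc^{(u,v)}\subseteq[\Ksf]$, and $\Dc^{(u)}=\bigcup_v\Dc^{(u,v)}$. It also holds a key $Z_{u,v}$. The keys may be arbitrarily correlated and may depend on $\bF$, but they are independent of $\bW$ given $\bF$.

User $(u,v)$ sends to its relay a function $X_{u,v}$ of $\bF$, its inputs and its key. Up to $\ssf_u$ users of cluster $u$ drop out, leaving a set $\Mc_u$ of survivors. Relay $u$ sends a function $Y_u$ of $\bF$ and the surviving messages. The server estimates $\bF\bW$ from $\bF$, the relay messages and the survivor sets. All these functions are arbitrary. The error probability $\varepsilon$ is averaged over the task, the inputs and the keys, and maximized over the survivor sets. A scheme has rates $(\Rsf_1,\Rsf_2,\Rsf_Z)$ if each $Y_u$, $X_{u,v}$ and $Z_{u,v}$ takes at most $\qsf^{\Rsf_1\Lsf}$, $\qsf^{\Rsf_2\Lsf}$ and $\qsf^{\Rsf_Z\Lsf}$ values, respectively.

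Let $\Tc$ be any set with at most $\Tsf$ users from each cluster, and let $W_\Tc$ and $Z_\Tc$ be their inputs and keys. A scheme is secure if the following two constraints hold for every such $\Tc$.

{\it Security against server.}
\begin{equation}\label{eq:server}
I\big(Y_1,\ldots,Y_\Usf;\bW\mid \bF,\bF\bW,W_\Tc,Z_\Tc\big)=0.
\end{equation}

{\it Security against relays.}
\begin{equation}\label{eq:relay}
I\big(X_{u,1},\ldots,X_{u,\Vsf_u};\bW\mid \bF,W_\Tc,Z_\Tc\big)=0,\qquad u\in[\Usf].
\end{equation}

{\bf Objective.} A rate tuple is achievable if it is the limit of the rates of a sequence of secure schemes with $\varepsilon\to0$. The parameters $\qsf$, $p$ and $\Lsf$ may vary along the sequence. The tuple is achievable in characteristic $\kappa$ if all the fields can be taken to have characteristic $\kappa$. We compare the achievable tuples with the following standard bound.

\begin{thm}[Cut-set bound, cf.~\cite{af,zhang}]\label{thm:cut}
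For $\Qc\subseteq[\Ksf]$, let $n_u(\Qc)$ be the number of users in cluster $u$ that hold a dataset of $\Qc$. Every achievable tuple satisfies
\begin{equation}\label{eq:cut}
\sum_{u\in[\Usf]}\min\big\{\Rsf_1,\ \Rsf_2\,(n_u(\Qc)-\ssf_u)^+\big\}\ge\min\{\Kc,|\Qc|\},\qquad \forall\Qc\subseteq[\Ksf].
\end{equation}
\end{thm}
It is obtained by revealing to the server all keys and all inputs outside $\Qc$. We use it only as a benchmark.

\begin{rem}
We call the clusters \emph{homogeneous} if each has $\Vsf$ users, every user of cluster $u$ holds all of $\Dc^{(u)}$, and $\ssf_u=\ssf<\Vsf$. For $\Gc\subseteq[\Usf]$, let $\eta(\Gc)$ be the number of datasets that are stored only in clusters of $\Gc$. For homogeneous clusters, \eqref{eq:cut} is equivalent to
\begin{equation}
\min\{\Rsf_1,(\Vsf-\ssf)\Rsf_2\}\ \ge\ \Rcut\triangleq\max_{\emptyset\ne\Gc\subseteq[\Usf]}\frac{\min\{\Kc,\eta(\Gc)\}}{|\Gc|}.
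\end{equation}
The corresponding value for the key rate is $\Rcut/(\Vsf-\ssf)$, because a key must have at least the entropy of the message that it hides~\cite{source}.
\end{rem}

\section{Main Results}\label{sec:main}
\subsection{Arbitrary Relay Rate}
A \emph{replication pattern} consists of a finite set $\Theta$ of runs and a labeling function $\ell_k$ on $\Theta$ for each dataset $k$. Dataset $k$ will have the same input in two runs when they have the same label. The \emph{view} of cluster $u$ in run $\theta$ is $(\ell_k(\theta):k\in\Dc^{(u)})$. Let $\nu_u$ be the number of distinct views of cluster $u$, and define $\nu_{u,v}$ in the same way for user $(u,v)$. Let $\mathbf 1_{k,z}\in\FF_\qsf^{\Theta}$ be the indicator vector of $\{\theta:\ell_k(\theta)=z\}$.

\begin{thm}[Replication converse]\label{thm:rep}
Consider any data assignment, any admissible survivor sets $\Mc_u$, and any replication pattern. Choose any vectors $\mathbf f^\star_1,\ldots,\mathbf f^\star_\Ksf\in\FF_\qsf^{\Kc}$, and let $\varrho$ be the dimension of the span of all the vectors $\mathbf f^\star_k\otimes\mathbf 1_{k,z}$. Every secure scheme with $\varepsilon\le1/2$ satisfies
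\begin{equation}\label{eq:rep}
\sum_{u\in[\Usf]}\min\Big\{\nu_u\Rsf_1,\ \min\{\Rsf_2,\Rsf_Z\}\sum_{v\in\Mc_u}\nu_{u,v}\Big\}\ \ge\ \frac{\varrho}{2}-|\Theta|\big(\varepsilon\Kc+h_2(\varepsilon)\big).
\end{equation}
Without security, the same holds with $\Rsf_2$ in place of $\min\{\Rsf_2,\Rsf_Z\}$.
\end{thm}
The proof is in Appendix~\ref{app:rep}. Note that the vectors $\mathbf f_k^\star$ can be chosen freely, although the task is random. The following is the main theorem of the paper.

\begin{thm}[Polynomial gap]\label{thm:gap}
Let $c=10^{-7}$. For infinitely many $\Kc$, there are an assignment of $\Ksf\ge\Kc$ datasets to clusters, with each dataset in exactly two clusters, and an integer
\begin{equation}\label{eq:J}
J\ \ge\ 96\,\Ksf^{c}\,\Rcut,
\end{equation}
such that the following hold for homogeneous clusters with any $\Vsf>\ssf\ge0$.
\begin{itemize}
\item For all $\qsf$, $p$, $\Lsf$ and $\Tsf$, every secure scheme with $\varepsilon\le1/200$ satisfies
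\begin{equation}\label{eq:lower}
\Rsf_1\ge\frac{J}{96},\qquad \min\{\Rsf_2,\Rsf_Z\}\ge\frac{J}{96(\Vsf-\ssf)}.
\end{equation}
\item If $\Tsf\le(\Vsf-\ssf)/2$, then $\big(J+\Vsf,\frac{J+\Vsf}{\Vsf-\ssf},\frac{J+\Vsf}{\Vsf-\ssf}\big)$ is achievable, with $\qsf\to\infty$.
\end{itemize}
\end{thm}
We comment on Theorem~\ref{thm:gap} as follows.
\begin{itemize}
\item Each bound in~\eqref{eq:lower} holds however large the other rates are. The bounds on $\Rsf_1$ and $\Rsf_2$ do not use security. With $\Vsf=1$ and $\ssf=0$, the same gap therefore holds for the maximum per-worker rate in the star network of~\cite{zhang}.
\item The exponent $c$ has not been optimized. Its role is to exclude every constant, polylogarithmic or $\Ksf^{o(1)}$ approximation by the cut-set bound.
\item The gap is not caused by security or dropouts. It also cannot be proved by any argument that uses only the ranks of the column submatrices of the task. Indeed, a random task over a large field is MDS with high probability, and the next proposition, proved in Appendix~\ref{app:sec}, shows that some MDS task is cheap.
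\end{itemize}

\begin{prop}\label{prop:mds}
Consider any assignment with $\Usf\ge2$ homogeneous clusters, and let $\Tsf\le(\Vsf-\ssf)/2$ and $p=1$. For all large $\qsf$, some MDS task can be computed securely and without error with $\Rsf_1\le4\Rcut+\Vsf$ and $\Rsf_2=\Rsf_Z=\Rsf_1/(\Vsf-\ssf)$.
\end{prop}

\subsection{Minimum Relay Rate}
A much larger exponent appears when the relays have no spare rate. We say that a network has \emph{private data and single overlaps} if it has the following form. There are $\Usf\ge4$ clusters and no dropouts. Each cluster has $\Kc+\Usf+\Tsf$ \emph{private users}, each of which holds one dataset that is stored nowhere else. Cluster $u$ also has one \emph{main user}, which holds a subset $\Sc_u$ of the remaining datasets $[\Ksf_0]$. Finally, $|\Sc_u\cap\Sc_{u'}|\le1$ for $u\ne u'$.

\begin{thm}[Converse at the minimum relay rate]\label{thm:add}
In a network with private data and single overlaps, every achievable tuple has $\Rsf_1\ge\Kc$. Moreover, let $\kappa$ be a prime, and let $\mathbf b_1,\ldots,\mathbf b_{\Ksf_0}$ be vectors over $\FF_\kappa$ that can be partitioned into at most $\Kc$ linearly independent families. Let $d_u=\dim\operatorname{span}\{\mathbf b_k:k\in\Sc_u\}$. If $(\Kc,\Rsf_2,\Rsf_Z)$ is achievable in characteristic $\kappa$, then
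\begin{equation}\label{eq:add}
2\lceil\log_2\kappa\rceil\,\Rsf_2\sum_{u\in[\Usf]}d_u\ \ge\ \Ksf_0 .
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:add}. Comparing this bound with an achievable scheme gives the following result.

\begin{thm}[Square-root law]\label{thm:sqrt}
Let $\kappa$ be a prime, let $\Tsf\ge0$, and let $\Kc\ge4$ be a perfect square. There is a network with private data and single overlaps, with each shared dataset in $16$ clusters, for which $(\Rsf_1,\Rsf_2)=(\Kc,1)$ satisfies~\eqref{eq:cut} and the following holds. The minimum achievable relay rate is $\Kc$, and the infimum $\Rsf_2^\star$ of the user rates achievable in characteristic $\kappa$ at this relay rate satisfies
\begin{equation}
\frac{\sqrt{\Kc}}{2^{15}\log_2(\kappa\Kc)}\ \le\ \Rsf_2^\star\ \le\ 2\sqrt{\Kc}+1 .
\end{equation}
\end{thm}
The network depends on $\kappa$, and the lower bound is claimed only for $\Rsf_1=\Kc$.

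\section{Proof of Theorem~\ref{thm:gap}: A Polynomial Gap}\label{sec:gap}
\subsection{A Motivating Example}
Index the datasets by $x\in\ZZ_2^M$, and prepare two independent inputs for each. Run the code $M$ times. In run $i$, let dataset $x$ use its input number $x_i$.

Partition $[M]$ into $B$ nonempty blocks, and consider a cluster that holds the $2^B$ datasets obtained from some $x$ by flipping whole blocks. Its view in run $i$ depends only on $x_i$ and on the block that contains $i$. Hence, for fixed keys, it sends at most $2B$ different messages in the $M$ runs, whatever its encoder is. On the other hand, the sign vectors $((-1)^{x_i})_{i\in[M]}$ span $\FF_\qsf^M$ for odd $\qsf$, so the server can be made to decode fresh information in every run. When $M\gg B$, a few messages must therefore carry a great deal of information.

The cut-set bound does not see this if the clusters use many random partitions, because no small set of datasets is then nearly closed under block flips. In the general construction, we index the runs by sets of $m$ coordinates to make the gap polynomial. We also replace $\ZZ_2$ by $\ZZ_6$ to cover all fields.

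\subsection{General Construction}
Let $m$ be a sufficiently large integer, and set
\begin{equation}
B=10^5m,\qquad M=8B,\qquad \Gamma=\ZZ_6^M,\qquad n=\binom Mm,\qquad P=\binom{B+m}{m}.
\end{equation}
Since $n/P\ge(M/(B+m))^m$ and $n\le(eM/m)^m$, we have
\begin{equation}\label{eq:nP}
e^{2m}P\le n\le e^{15m}.
\end{equation}
Put $\mu_0=2e^{m/2}/n<1$ and $\delta=e^{-m}/P$. For a function $h:[M]\to[B]$, define the subgroup
\begin{equation}
\Hc_h=\big\{(\sigma_{h(1)},\ldots,\sigma_{h(M)}):\sigma\in\ZZ_6^B\big\}\subseteq\Gamma .
\end{equation}

\begin{lem}\label{lem:sse}
There are an integer $N$ with $6^{B/2}\le N\le6^B$ and functions $h_1,\ldots,h_J$, where $J=\lfloor N/P\rfloor$, with the following properties. Each $\Hc_j\triangleq\Hc_{h_j}$ has $N$ elements, and every $\Ac\subseteq\Gamma$ of density at most $\mu_0$ satisfies
\begin{equation}\label{eq:sse}
\sum_{j\in[J]}\ \sum_{\Cc\in\Gamma/\Hc_j}|\Ac\cap\Cc|^2\ \le\ \delta JN|\Ac| .
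\end{equation}
\end{lem}
\begin{proof}
Let $\zeta$ be a complex primitive sixth root of unity. Let $f$ be the indicator of $\Ac$, let $\mu>0$ be its density, and put $\hat f(\xi)=\EE_x[f(x)\zeta^{-\langle\xi,x\rangle}]$ for $\xi\in\Gamma$. Then $\sum_\xi|\hat f(\xi)|^2=\mu$. Write $|\xi|$ for the number of nonzero coordinates of $\xi$.

We use the General Hypercontractivity Theorem~\cite[Ch.~10]{odonnell}. It states that, on a product of finite probability spaces whose atoms have probability at least $\lambda$, the noise operator satisfies $\|T_\rho f\|_2\le\|f\|_{r/(r-1)}$ whenever $r>2$ and $0\le\rho\le(r-1)^{-1/2}\lambda^{1/2-1/r}$. For $0<\beta\le1/12$, take $\lambda=1/6$, $\rho=\sqrt\beta$ and $r=1+1/(6\beta)$. This gives $\sum_\xi\beta^{|\xi|}|\hat f(\xi)|^2\le\mu^{2/(1+6\beta)}\le\mu^{2-12\beta}$. Hence
\begin{equation}\label{eq:hyper}
\sum_\xi\beta^{|\xi|}|\hat f(\xi)|^2\le\mu\,\mu_0^{1-12\beta},\qquad 0\le\beta\le1 .
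\end{equation}
For $\beta=0$ the left side is $\mu^2$, and for $\beta>1/12$ it is at most $\mu$, so~\eqref{eq:hyper} also holds in these cases.

Let $h$ be uniformly random. Write $\xi\perp\Hc_h$ if $\langle\xi,x\rangle=0$ for all $x\in\Hc_h$. For uniform $\sigma\in\ZZ_6^B$, let $A_z(\sigma)=\frac1B\sum_{b\in[B]}\zeta^{z\sigma_b}$ and $\beta(\sigma)=\max_{z\ne0}|A_z(\sigma)|$. Then
\begin{equation}\label{eq:eig}
\Pr\{\xi\perp\Hc_h\}=\EE_\sigma\EE_h\,\zeta^{\sum_i\xi_i\sigma_{h(i)}}=\EE_\sigma\prod_{i\in[M]}A_{\xi_i}(\sigma)\le\EE_\sigma\,\beta(\sigma)^{|\xi|}.
\end{equation}
Now $\beta(\sigma)$ is at most $\sqrt2$ times the largest of the twelve numbers $\pm\operatorname{Re}A_z$ and $\pm\operatorname{Im}A_z$, $z\in\{1,2,3\}$. Each of these is an average of $B$ independent zero-mean variables in $[-1,1]$. Hoeffding's lemma thus gives $\EE e^{\tau\beta(\sigma)}\le12e^{\tau^2/B}$ for $\tau\ge0$. Take $\tau=12\ln(1/\mu_0)\le180m$, so that $\tau^2/B\le0.33m$. By~\eqref{eq:nP}, \eqref{eq:hyper} and~\eqref{eq:eig},
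\begin{equation}\label{eq:avg}
\sum_\xi\Pr\{\xi\perp\Hc_h\}|\hat f(\xi)|^2\le12\mu\mu_0e^{0.33m}\le24e^{-0.17m}\,\delta\mu .
\end{equation}

The expected number of values missed by $h$ is at most $Be^{-8}$. So $h$ takes at least $B/2$ values with probability at least $1/2$. Hence there is $B_0\ge B/2$ such that $h$ takes exactly $B_0$ values with probability at least $1/(2B)$. Condition on this event, under which $|\Hc_h|=N\triangleq6^{B_0}$, and let $\pi(\xi)$ be the conditional probability that $\xi\perp\Hc_h$. For large $m$, \eqref{eq:avg} gives
\begin{equation}
\sum_\xi\pi(\xi)|\hat f(\xi)|^2\le48Be^{-0.17m}\,\delta\mu\le\delta\mu/2 .
\end{equation}

Draw $h_1,\ldots,h_J$ independently from the conditional law. Let $\tilde\pi(\xi)$ be the fraction of indices $j$ with $\xi\perp\Hc_j$. By Hoeffding's inequality, $\tilde\pi(\xi)>\pi(\xi)+\delta/2$ has probability at most $e^{-J\delta^2/2}$. Since $J\delta^2\ge6^{B/2}e^{-47m}/2$, this is less than $6^{-M}$ for large $m$. We can therefore fix a choice with $\tilde\pi(\xi)\le\pi(\xi)+\delta/2$ for all $\xi$, and this choice does not depend on $\Ac$. The left side of~\eqref{eq:sse} equals $JN|\Gamma|\sum_\xi\tilde\pi(\xi)|\hat f(\xi)|^2$, which is at most $JN|\Gamma|\delta\mu$.
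\end{proof}

{\bf Data assignment.}
The datasets are the pairs $(x,j)\in\Gamma\times[J]$. There are two kinds of clusters.
\begin{itemize}
\item For each $x\in\Gamma$, a \emph{point cluster} holds $(x,j)$ for all $j\in[J]$.
\item For each $j\in[J]$ and each coset $\Cc\in\Gamma/\Hc_j$, a \emph{coset cluster} holds $(x,j)$ for all $x\in\Cc$.
\end{itemize}
Each dataset lies in one cluster of each kind. There are $J|\Gamma|/N\le|\Gamma|/P$ coset clusters. We have $\Ksf=J|\Gamma|$, and we set
\begin{equation}\label{eq:Kc}
\Kc=J\lceil|\Gamma|/n\rceil\le2\Ksf/n .
\end{equation}
Since $J\to\infty$ with $m$, this gives infinitely many values of $\Kc$.

{\bf Cut-set bound.}
Let $\Gc$ consist of the point clusters of a set $\Ac\subseteq\Gamma$ and of $g$ coset clusters. If $|\Ac|>\mu_0|\Gamma|$, then~\eqref{eq:Kc} gives $\Kc/|\Gc|\le Je^{-m/2}$. Otherwise Lemma~\ref{lem:sse} applies. Since $\eta(\Gc)$ is the sum of $|\Ac\cap\Cc|$ over the $g$ chosen coset clusters, the Cauchy--Schwarz inequality and $N\le2JP$ give
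\begin{equation}
\eta(\Gc)\le\sqrt{g\,\delta JN|\Ac|}\le\frac{|\Gc|}{2}\sqrt{2\delta J^2P}\le Je^{-m/2}|\Gc| .
\end{equation}
Thus $\Rcut\le Je^{-m/2}$. Moreover $\Ksf\le6^{9B}$, so $\Ksf^c\le e^{0.17m}$. This proves~\eqref{eq:J} for large $m$.

{\bf Number of views.}
Let $\Theta$ be the set of the $n$ subsets of $[M]$ of size $m$. Label dataset $(x,j)$ in run $\theta$ by
\begin{equation}
\ell_x(\theta)=\sum_{i\in\theta}x_i\in\ZZ_6 .
\end{equation}
A point cluster has at most $6$ views. In the coset $x+\Hc_j$, the element with coordinates $x_i+\sigma_{h_j(i)}$ has label
\begin{equation}
\ell_x(\theta)+\sum_{b\in[B]}\sigma_b\,|\theta\cap h_j^{-1}(b)| .
\end{equation}
So the view of this coset cluster is determined by $\ell_x(\theta)$ and by $B$ nonnegative integers with sum $m$. It therefore has at most $6P$ views, and
\begin{equation}\label{eq:views}
\sum_u\nu_u\le6|\Gamma|+6P\cdot|\Gamma|/P=12|\Gamma| .
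\end{equation}

{\bf Rank.}
In the algebraic closure of $\FF_\qsf$, choose $\omega$ of multiplicative order $2$ if $\qsf$ is odd and of order $3$ if $\qsf$ is even. Put $\boldsymbol\chi_x=(\omega^{\ell_x(\theta)})_{\theta\in\Theta}$. The $n$ maps $x\mapsto\omega^{\ell_x(\theta)}$ are distinct characters of $\Gamma$, so they are linearly independent. Hence there is a set $\Bc\subseteq\Gamma$ of size $n$ for which the vectors $\boldsymbol\chi_x$, $x\in\Bc$, are independent. Every translate of $\Bc$ has the same property, because a translation multiplies each coordinate by a nonzero constant.

In expectation, $\lceil|\Gamma|/n\rceil$ independent uniform translates of $\Bc$ cover at least a fraction $1-1/e$ of $\Gamma$. Fix translates that cover at least half of $\Gamma$, and let $i(x)$ be the index of the first one that contains $x$. Index the $\Kc$ coordinates by the pairs $(i,j)$. Let $\mathbf f^\star_{(x,j)}$ be the unit vector at $(i(x),j)$ if $x$ is covered, and zero otherwise. The nonzero vectors among
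\begin{equation}
\mathbf f^\star_{(x,j)}\otimes\boldsymbol\chi_x=\sum_{z\in\ZZ_6}\omega^z\,\mathbf f^\star_{(x,j)}\otimes\mathbf 1_{(x,j),z}
\end{equation}
are independent, and there are at least $\Ksf/2$ of them. Rank does not change under field extension, so $\varrho\ge\Ksf/2$.

{\bf Performance.}
For $\varepsilon\le1/200$, by~\eqref{eq:Kc}, the last term of~\eqref{eq:rep} is at most $2\Ksf(\varepsilon+h_2(\varepsilon))\le\Ksf/8$. Take $|\Mc_u|=\Vsf-\ssf$, and note that $\nu_{u,v}=\nu_u$. Theorem~\ref{thm:rep} and~\eqref{eq:views} give
\begin{equation}
12|\Gamma|\,\min\big\{\Rsf_1,\ (\Vsf-\ssf)\min\{\Rsf_2,\Rsf_Z\}\big\}\ \ge\ \frac\Ksf4-\frac\Ksf8=\frac{J|\Gamma|}{8},
\end{equation}
which is~\eqref{eq:lower}. For achievability, every point cluster forwards its $J$ inputs under masks. The details are in Appendix~\ref{app:sec}.

\section{Proof of Theorem~\ref{thm:sqrt}: The Square-Root Law}\label{sec:sqrt}
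Let $a=\sqrt{\Kc}$, and let $Q$ be the smallest power of $\kappa$ with $Q\ge2^{20}\Kc^8$. Then $\log_2Q\le18\log_2(\kappa\Kc)$.

\begin{lem}\label{lem:lines}
There are $\Ksf_0\ge Q^2/2$ points of $\FF_Q^2$ and nonempty subsets $\Sc_1,\ldots,\Sc_\Usf$ of these points such that:
\begin{enumerate}
\item each $\Sc_u$ lies on a line, each point is in exactly $16$ of the sets, and $|\Sc_u\cap\Sc_{u'}|\le1$ for $u\ne u'$;
\item for every $\Gc\subseteq[\Usf]$ with $|\Gc|\le\Kc$, at most $|\Gc|$ points have all their $16$ sets indexed in $\Gc$.
\end{enumerate}
\end{lem}
\begin{proof}
Draw $32Q$ independent uniform affine functions $\phi_u:\FF_Q^2\to\FF_Q$. Call a point \emph{good} if at least $16$ of the functions vanish at it, and the first $16$ that do have pairwise linearly independent linear parts. Put each good point in the sets $\Sc_u$ of these $16$ functions, and discard the empty sets. Then property 1 holds.

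The number of functions vanishing at a given point has mean $32$ and variance at most $32$. So it is less than $16$ with probability at most $1/8$. Given which functions vanish there, their linear parts are independent and uniform. So some pair among the first $16$ is dependent with probability at most $240/Q\le1/24$. By Markov's inequality, at least half of the points are good with probability at least $2/3$.

Suppose that property 2 fails for $\Gc$. Consider only the points whose $16$ indices are all in $\Gc$. Repeatedly delete an index that holds at most one of the remaining points, together with that point. The points continue to outnumber the indices. So we end with a nonempty $\Gc'\subseteq\Gc$ in which every index holds two points whose $16$ indices are all in $\Gc'$. Fix two such points for each index.

Put each element of $\Gc'$ in a set $\Ac$ independently with probability $1/4$. Let $\Bc$ be the set of those $u\in\Gc'\setminus\Ac$ for which both fixed points have at least two indices in $\Ac$. A binomial variable with parameters $(15,1/4)$ is at most $1$ with probability $4.5\,(3/4)^{14}<1/6$. Hence $\Pr\{u\in\Bc\}>\frac34\cdot\frac23=\frac12$, and some outcome has $|\Bc|>2|\Ac|$.

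We have found disjoint index sets $\Ac$ and $\Bc$, with $|\Ac|\le\Kc$ and $|\Bc|>2|\Ac|$, such that each $\phi_u$, $u\in\Bc$, vanishes at two distinct points, each of which is the unique common zero of two functions indexed in $\Ac$. We bound the probability that such sets exist. For $|\Bc|=j$, there are at most $(33Q)^{3j/2}$ choices of the two sets, and at most $\Kc^{4j}$ choices of the pairs of functions. Given the functions indexed in $\Ac$, the required zeros occur with probability at most $Q^{-2j}$. The total is at most
\begin{equation}
\sum_{j\ge1}\big(33^{3/2}\,\Kc^4\,Q^{-1/2}\big)^j\le\sum_{j\ge1}3^{-j}=\frac12 .
\end{equation}
Since $1/2<2/3$, some outcome has all the required properties.
\end{proof}

{\bf Data assignment.}
Take the points as the shared datasets, give $\Sc_u$ to main user $u$, and add the private users. Property 2 implies $\Usf>\Kc\ge4$, because $\Ksf_0>\Kc$. It also implies that any set $\Qc$ of datasets, shared or private, is held by at least $\min\{\Kc,|\Qc|\}$ users in total. Hence $(\Rsf_1,\Rsf_2)=(\Kc,1)$ satisfies~\eqref{eq:cut}.

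{\bf Converse.}
Let $\Delta=\lceil Q/a\rceil\le2Q/a$. To the point $x=(x_1,x_2)$, associate
\begin{equation}
\mathbf b_x=(x_1^ix_2^j)_{0\le i,j<\Delta}\in\FF_Q^{\Delta^2},
\end{equation}
viewed as a vector over $\FF_\kappa$. Partition $\FF_Q$ into $a$ sets of size at most $\Delta$. This partitions the plane into $\Kc$ product sets. By interpolation, the vectors $\mathbf b_x$ in one product set are independent over $\FF_Q$, and hence over $\FF_\kappa$.

Along a line, the coordinates of $\mathbf b_x$ are polynomials of degree less than $2\Delta$ in one parameter. Hence $d_u\le2\Delta\log_\kappa Q$, and
\begin{equation}
\sum_ud_u\le32Q\cdot\frac{4Q}{a}\log_\kappa Q\le\frac{256\,\Ksf_0}{a}\log_\kappa Q .
\end{equation}
Since $\lceil\log_2\kappa\rceil\log_\kappa Q\le2\log_2Q$, Theorem~\ref{thm:add} gives $\Rsf_2^\star\ge a/(1024\log_2Q)$. This implies the stated lower bound.

{\bf User-to-Relay layer.}
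Take $p=1$, $t=\lceil\Usf/a\rceil$ and $\Lsf=\binom{\Usf}{t}$. For $i,j\in[\Usf]$, let $W_{ij}$ be the shared input whose first holder is $i$ and whose second holder is $j$, and let $\mathbf f_{ij}$ be its column of $\bF$. There is at most one such input by property 1. If there is none, set both to zero. Index the symbols of each input by the subsets $\Ac\subseteq[\Usf]$ of size $t$, and write them as $W_{ij}^{\Ac}$.

Before masking, for all $i,j\in[\Usf]$, main user $j$ sends the symbols $G_j^{\Bc}$ and main user $i$ sends the vectors $\tilde G_i^{\Ac}$, where
\begin{align}
G_j^{\Bc}&=\sum_{i\in\Bc}W_{ij}^{\Bc\setminus\{i\}}, && \Bc\subseteq[\Usf],\ |\Bc|=t+1,\\
\tilde G_i^{\Ac}&=\sum_j\Big(\mathbf f_{ij}W_{ij}^{\Ac}-\sum_{i'\notin\Ac}\mathbf f_{i'j}W_{ij}^{(\Ac\cup\{i'\})\setminus\{i\}}\Big), && i\in\Ac\subseteq[\Usf],\ |\Ac|=t.
\end{align}
Each of these uses only inputs held by its sender. Expanding the sums shows that, for every $\Ac$,
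\begin{equation}
\sum_j\sum_{i'\notin\Ac}\mathbf f_{i'j}G_j^{\Ac\cup\{i'\}}+\sum_{i\in\Ac}\tilde G_i^{\Ac}=\sum_{i,j}\mathbf f_{ij}W_{ij}^{\Ac}.
\end{equation}
The rate of a main user is $\frac{\Usf-t}{t+1}+\frac{t}{\Usf}\Kc\le2a+1$. Each private user sends its input. Thus $\bF\bW=\sum_i\bD_i\bE_i\bW$, where $i$ now ranges over all users, $\bE_i\bW$ is the message of user $i$, and the $\bD_i$ are linear maps.

{\bf Relay-to-Server layer.}
User $i$ actually sends $X_i=\bE_i\bW+Z_i$, where the keys are uniform subject to $\sum_i\bD_iZ_i=0$. Each relay sends the sum of $\bD_iX_i$ over its cluster, which has $\Kc\Lsf$ symbols. The server adds the relay messages.

Suppose that $\bF$ is MDS, and fix a relay and a colluding set. Any other cluster contains $\Kc$ private users that do not collude, and their columns span $\FF_\qsf^{\Kc}$. So the scheme is secure by Lemma~\ref{lem:mask} in Appendix~\ref{app:sec}. If $\bF$ is not MDS, which has vanishing probability as $\qsf\to\infty$, all parties send zero. Hence $(\Kc,2a+1,2a+1)$ is achievable in every characteristic. Together with the bound $\Rsf_1\ge\Kc$ of Theorem~\ref{thm:add}, this completes the proof.

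\section{Conclusions}\label{sec:concl}
For uniformly random multi-dimensional tasks, there are data assignments on which no code, linear or not, comes within a subpolynomial factor of the cut-set bound. This holds over every finite field and with only two clusters per dataset. At the minimum relay rate and in fixed characteristic, the gap in the user rate can be $\sqrt{\Kc}$ up to a logarithmic factor. Three questions remain open: the best exponent in Theorem~\ref{thm:gap}; whether the lower bound of Theorem~\ref{thm:sqrt} persists for $\Rsf_1>\Kc$; and whether a gap also occurs for typical sparse assignments.

\appendices
\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
Draw the task $\bF$ and the keys $Z$ once. Independently, draw a uniform input $\Omega_{k,z}$ for every dataset $k$ and every label $z$. In run $\theta$, execute the scheme with the inputs $W_k^\theta=\Omega_{k,\ell_k(\theta)}$ and the survivor sets $\Mc_u$. Each run on its own has the distribution of an ordinary execution. Write $X^\theta_{u,v}$ and $Y_u^\theta$ for its messages. Let $Y$ be the collection of all relay messages, and let $O=(\bF\bW^\theta)_{\theta\in\Theta}$.

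{\it The messages.}
By~\eqref{eq:relay} with $\Tc=\emptyset$,
\begin{equation}
H(X_{u,v}\mid\bF)=H(X_{u,v}\mid\bF,\bW)\le H(Z_{u,v}\mid\bF)\le\Rsf_Z\Lsf .
\end{equation}
This is the only use of security. A user or a relay sends the same message in any two runs in which it has the same view. Hence $(Y_u^\theta)_\theta$ contains at most $\nu_u$ distinct random variables, and it is a function of $\bF$ and at most $\sum_{v\in\Mc_u}\nu_{u,v}$ user messages. It follows that $H(Y\mid\bF)/\Lsf$ is at most the left side of~\eqref{eq:rep}.

{\it Decoding.}
Applying Fano's inequality to each run gives
\begin{equation}\label{eq:fano}
H(O\mid\bF)\le H(Y\mid\bF)+|\Theta|\big(\varepsilon\Kc+h_2(\varepsilon)\big)\Lsf .
\end{equation}

{\it The outputs.}
Let $\Psi(\bF)$ be the matrix with block columns $\bF_k\otimes\mathbf 1_{k,z}$. It maps the pieces of the $\Omega_{k,z}$ to $O$, so $H(O\mid\bF)=\frac{\Lsf}{p}\,\EE\rank\Psi(\bF)$. Let $\bF^\star$ be the task with blocks $\mathbf I_p\otimes\mathbf f_k^\star$. Since $\Psi$ is linear,
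\begin{equation}\label{eq:self}
p\varrho=\rank\Psi(\bF^\star)\le\rank\Psi(\bF)+\rank\Psi(\bF^\star-\bF).
\end{equation}
Both $\bF$ and $\bF^\star-\bF$ are uniform. Hence $H(O\mid\bF)\ge\varrho\Lsf/2$. Substituting this in~\eqref{eq:fano} proves~\eqref{eq:rep}.

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}
Consider one scheme with small error probability $\varepsilon$.

{\it Step 1: fixing the task.}
Let $\Psi(\bF)$ now be the matrix with block columns $\bF_k\otimes\mathbf b_k$, $k\in[\Ksf_0]$. It is defined because $\FF_\kappa\subseteq\FF_\qsf$. Let $\mathbf f_k^\star$ be the unit vector that indicates the independent family containing $\mathbf b_k$. A task with blocks $\mathbf I_p\otimes\mathbf f_k^\star$, $k\in[\Ksf_0]$, makes $\Psi$ have rank $p\Ksf_0$. As in~\eqref{eq:self}, it follows that $\rank\Psi(\bF)\ge p\Ksf_0/2$ for at least half of all tasks.

The columns of $\bF$ that belong to the private data of one cluster fail to have rank $p\Kc$ with probability at most $\qsf^{-p\Usf}\le2^{-\Usf}$. Since $\Usf2^{-\Usf}\le1/4$, at least a quarter of all tasks satisfy all these rank conditions. Fix one of them whose conditional error probability is at most $4\varepsilon$.

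In each cluster, choose $p\Kc$ private pieces with independent columns. Fix the other private pieces and all keys so that the error probability is still at most $4\varepsilon$. The desired value is now
\begin{equation}
\sum_{k\in[\Ksf_0]}\bF_kw_k+\sum_{u\in[\Usf]}S_u ,
\end{equation}
where $w$ is the tuple of shared inputs and $S_u\in\FF_\qsf^{\Kc\Lsf}$ is the contribution of the private data of cluster $u$. The variables $w,S_1,\ldots,S_\Usf$ are independent and uniform. Let $X_u(w)$ be the message of main user $u$. Since $S_u$ determines the free private pieces, $Y_u=\psi_u(X_u(w),S_u)$ for some function $\psi_u$.

{\it Step 2: the decoder is additive.}
Call $S_u$ \emph{isolated} if no other value of $S_u$ gives the same $Y_u$ with the same $X_u(w)$. Fix $w$ and all $S_{u'}$ with $u'\ne u$. Among the values of $S_u$ that give the same $Y_u$, at most one is decoded correctly. So the probability that decoding is correct while $S_u$ is not isolated is at most the error probability. Consequently, with probability at least $1-4(\Usf+1)\varepsilon$, decoding is correct and every $S_u$ is isolated.

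On this event, $w$ and $(Y_1,\ldots,Y_\Usf)$ determine $(S_1,\ldots,S_\Usf)$. The relay messages take at most $\qsf^{\Usf\Rsf_1\Lsf}$ values. Hence some value $y$ occurs on this event together with every $w$ in a set $\Wc$ of density
\begin{equation}\label{eq:mu}
\mu\ge\big(1-4(\Usf+1)\varepsilon\big)\,\qsf^{-\Usf(\Rsf_1-\Kc)\Lsf}.
\end{equation}
Since $\mu\le1$, letting $\varepsilon\to0$ gives $\Rsf_1\ge\Kc$. This part does not need the condition on $\Psi$, so it holds over all fields.

Let $\varphi_u(x)$ be the solution $S$ of $\psi_u(x,S)=y_u$ if there is exactly one, and zero otherwise. If $o$ is the output of the decoder on $y$, then
\begin{equation}\label{eq:additive}
\sum_{k\in[\Ksf_0]}\bF_kw_k+\sum_{u\in[\Usf]}\varphi_u(X_u(w))=o,\qquad\forall w\in\Wc .
\end{equation}

{\it Step 3: each term splits over the datasets.}
For two tuples $\bar w,w$ and for $\Bc\subseteq[\Ksf_0]$, let $w^\Bc$ agree with $w$ on $\Bc$ and with $\bar w$ elsewhere. Applying the Cauchy--Schwarz inequality once to each coordinate gives the box inequality~\cite{gowers}: for independent uniform $\bar w$ and $w$,
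\begin{equation}
\Pr\{w^\Bc\in\Wc\text{ for all }\Bc\subseteq[\Ksf_0]\}\ge\mu^{2^{\Ksf_0}}.
\end{equation}
Fix $\bar w$ for which the set $\Wc'$ of such tuples $w$ has density at least $\mu^{2^{\Ksf_0}}$. For $w\in\Wc'$, define
\begin{equation}
g_u(\Bc)=\varphi_u(X_u(\bar w))-\varphi_u(X_u(w^\Bc)).
\end{equation}
This depends on $\Bc$ only through $\Bc\cap\Sc_u$. It lies in a set $\Ac_u$ of size at most $\qsf^{\Rsf_2\Lsf}$ that depends on neither $w$ nor $\Bc$. By~\eqref{eq:additive},
\begin{equation}\label{eq:gsum}
\sum_ug_u(\Bc)=\sum_{k\in\Bc}\bF_k(w_k-\bar w_k).
\end{equation}
Let $k,k'\in\Sc_u\setminus\Bc$ be distinct. Apply to~\eqref{eq:gsum} the second difference
\begin{equation}
g\mapsto g(\Bc\cup\{k,k'\})-g(\Bc\cup\{k\})-g(\Bc\cup\{k'\})+g(\Bc).
\end{equation}
It annihilates the right side. It also annihilates $g_{u'}$ for every $u'\ne u$, because $\Sc_{u'}$ does not contain both $k$ and $k'$. So it annihilates $g_u$. Since $g_u(\emptyset)=0$, induction on $|\Bc|$ gives
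\begin{equation}\label{eq:subsum}
\sum_{k\in\Bc}g_u(\{k\})=g_u(\Bc)\in\Ac_u,\qquad\forall\Bc\subseteq\Sc_u .
\end{equation}

{\it Step 4: counting.}
By~\eqref{eq:gsum} with $|\Bc|=1$, every $w\in\Wc'$ satisfies
\begin{equation}\label{eq:tensor}
\sum_{k\in[\Ksf_0]}\bF_k(w_k-\bar w_k)\otimes\mathbf b_k=\sum_u\ \sum_{k\in\Sc_u}g_u(\{k\})\otimes\mathbf b_k .
\end{equation}
Expand the vectors $\mathbf b_k$, $k\in\Sc_u$, in a basis of their span over $\FF_\kappa$. The $u$-th term on the right is then determined by $d_u$ sums of the form $\sum_k\alpha_kg_u(\{k\})$, with fixed integers $0\le\alpha_k<\kappa$. Write the $\alpha_k$ in binary. By~\eqref{eq:subsum}, each such sum is determined by $\lceil\log_2\kappa\rceil$ elements of $\Ac_u$.

The left side of~\eqref{eq:tensor} is an affine function of $w$ of rank at least $\Ksf_0\Lsf/2$, by Step 1. So it takes at least $\mu^{2^{\Ksf_0}}\qsf^{\Ksf_0\Lsf/2}$ values on $\Wc'$. Comparing the two counts gives
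\begin{equation}
\frac{\Ksf_0}{2}+2^{\Ksf_0}\,\frac{\log_\qsf\mu}{\Lsf}\ \le\ \lceil\log_2\kappa\rceil\,\Rsf_2\sum_ud_u .
\end{equation}
Along a sequence of schemes with $\varepsilon\to0$ and $\Rsf_1\to\Kc$, the network is fixed, and~\eqref{eq:mu} gives $(\log_\qsf\mu)/\Lsf\to0$. This proves~\eqref{eq:add}.

\section{Proofs of Security and Achievability}\label{app:sec}
\begin{lem}\label{lem:mask}
Fix a task, and suppose that $\bF\bW=\bD\bE\bW$ for linear maps $\bD$ and $\bE$. Let $Z$ be uniform on $\ker\bD$, and put $C=\bE\bW+Z$. Suppose that each user $i$ holds the key $\Lambda_iZ$ and sends $\Lambda_iC$, where $\Lambda_i$ is linear and $\Lambda_i\bE\bW$ depends only on the inputs of user $i$. Then~\eqref{eq:server} holds. Moreover, \eqref{eq:relay} holds for a relay $u$ and a set $\Tc$ if $\bD$ maps the common kernel of the $\Lambda_i$, over the users $i$ in cluster $u$ or in $\Tc$, onto $\FF_\qsf^{\Kc\Lsf}$.
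\end{lem}
\begin{proof}
The keys $Z_\Tc$ are a function of $W_\Tc$ and the messages of $\Tc$. Given $\bW$, the vector $C$ is uniform on $\{C:\bD C=\bF\bW\}$. So $C$ is independent of $\bW$ given $\bF\bW$, which implies~\eqref{eq:server}. Under the second condition, for every value of $\bW$ there is a vector $C_0$ in the common kernel with $\bD C_0=\bF\bW$. Then $C$ is distributed as $C_0+Z$. So the messages of cluster $u$ and of $\Tc$ are jointly independent of $\bW$, which implies~\eqref{eq:relay}.
\end{proof}

{\bf A scheme for homogeneous clusters.}
Let $p=\Lsf=1$ and $\Tsf\le(\Vsf-\ssf)/2$. Let $R$ be a multiple of $\Vsf-\ssf$ with $(\Usf-1)R\ge2\Kc$. Suppose that $\bF=\sum_u\bD_u\bE_u$, where $\bD_u$ is $\Kc\times R$, and $\bE_u$ is $R\times\Ksf$ with zero columns outside $\Dc^{(u)}$. Put $\bD=[\bD_1,\ldots,\bD_\Usf]$, and let $(Z_1,\ldots,Z_\Usf)$ be uniform on $\ker\bD$.

Split $C_u=\bE_u\bW+Z_u$ into $\Vsf-\ssf$ blocks, and encode them into $\Vsf$ blocks with a Reed--Solomon code. User $(u,v)$ sends block $v$, and its key is the corresponding block for $Z_u$. Relay $u$ recovers $C_u$ from any $\Vsf-\ssf$ users and forwards it. The server computes $\sum_u\bD_uC_u=\bF\bW$. The rates are $(R,\frac{R}{\Vsf-\ssf},\frac{R}{\Vsf-\ssf})$.

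For each relay and each $\Tc$, the common kernel in Lemma~\ref{lem:mask} is a fixed subspace of dimension at least $(\Usf-1)R/2\ge\Kc$. If $\bD$ is uniformly random, it maps all these finitely many subspaces onto $\FF_\qsf^{\Kc}$ with probability tending to $1$ as $\qsf\to\infty$. The scheme is then secure, whatever the matrices $\bE_u$ are.

{\bf Achievability in Theorem~\ref{thm:gap}.}
Let $R<J+\Vsf$ be the least multiple of $\Vsf-\ssf$ with $R\ge J$. Then $(\Usf-1)R\ge J|\Gamma|=\Ksf\ge2\Kc$. For a point cluster, let $\bE_u\bW$ list its $J$ inputs followed by zeros, and let the first $J$ columns of $\bD_u$ be the corresponding columns of $\bF$. For a coset cluster, let $\bE_u=\mathbf 0$. Draw all other columns of $\bD$ independently and uniformly. Then $\bF=\sum_u\bD_u\bE_u$, and $\bD$ is uniform.

By averaging, the extra columns can be fixed so that the scheme is secure for all but a vanishing fraction of the tasks. For the remaining tasks, all parties send zero. The resulting scheme is secure, and $\varepsilon\to0$ as $\qsf\to\infty$.

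{\bf Proof of Proposition~\ref{prop:mds}.}
Let $R$ be the least multiple of $\Vsf-\ssf$ with $R\ge4\Rcut$. Since $\Usf\Rcut\ge\Kc$ and $\Usf\ge2$, we have $(\Usf-1)R\ge2\Kc$. Choose $\bD$ and the unconstrained entries of the $\bE_u$ uniformly, and define $\bF=\sum_u\bD_u\bE_u$. It remains to show that $\bF$ is MDS with probability tending to $1$.

Let $|\Qc|=\Kc$. For $\Qc'\subseteq\Qc$, the set $\Gc$ of clusters that hold a dataset of $\Qc'$ satisfies $R|\Gc|\ge\min\{\Kc,\eta(\Gc)\}\ge|\Qc'|$. By Hall's theorem, the datasets of $\Qc$ can be matched to distinct rows of the matrices $\bE_u$ of their holders. Put ones at the matched entries and zeros elsewhere, and take distinct unit vectors as the corresponding columns of $\bD$. The columns of $\bF$ indexed by $\Qc$ then form an invertible matrix. So their determinant is a nonzero polynomial in the chosen entries. The Schwartz--Zippel lemma and a union bound over $\Qc$ complete the proof.

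\end{document}
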